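# String-Averaging Incremental Subgradients without Boundedness Assumptions: Convergence and the Duality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oliveira, Helou and Costa proved that the string-averaging incremental subgradient method with approximate projections converges when the feasible set, the iterates and the subgradients are bounded. We replace these hypotheses by a necessary and sufficient condition. With a self-scaling choice of parameters, and for arbitrary finite convex data, the objective values converge to the optimum for every admissible schedule if and only if the problem has no duality gap. The same equivalence holds for the unmodified method when the data are Lipschitz and each constraint separately has an error bound. When the optimal set is non-empty and bounded, steps of order $k^{-1/2}$ give a last-iterate error $O(k^{-1/2})$ if and only if a Lagrange multiplier exists. For the unmodified method with arbitrary diminishing steps, we extend the original theorem to problems whose optimal set is unbounded or empty.

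*Keywords:* incremental subgradient methods, string averaging, subgradient projections, duality gap, last iterate.

## 1 Introduction

Variational models for inverse problems, tomography among them, often combine a long sum of non-smooth data terms with constraints whose intersection is expensive to project onto. We study the problem

$$
\min f(\mathbf x)\quad\text{s.t.}\quad \mathbf x\in\mathbf X\subset\mathbb R^n, \tag{1}
$$

where:

- **(i)** $f=P\sum_{\ell=1}^P w_\ell\sum_{i\in S_\ell}f_i$, with $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ convex;
- **(ii)** the strings $S_\ell=\{i_1^\ell,\dots,i^\ell_{m(\ell)}\}$ partition $\{1,\dots,m\}$;
- **(iii)** the weights $w_\ell$ are non-negative and add up to one;
- **(iv)** $\mathbf X=\{\mathbf x: h_i(\mathbf x)\le0,\ i=1,\dots,t\}$, with $h_i:\mathbb R^n\to\mathbb R$ convex;
- **(v)** $\mathbf X\neq\emptyset$, and $f^*=\inf_{\mathbf X}f$ is finite but not necessarily attained.

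Oliveira, Helou and Costa [1] solve (1) by running the incremental subgradient method [2] along each string, averaging the end-points as in [3], and then applying one subgradient projection per constraint. Their convergence theorem uses the framework of Helou and De Pierro [4], and its hypotheses confine the whole run to a compact set. It gives no rate. A related method with strings of exact projections appears in [5].

Two lines of work go further in some respects. The first gives rates for methods with feasibility steps, typically under linear regularity, that is, a joint error bound for the constraint system [6, 7, 8]. Switching methods avoid that assumption, but their guarantees concern selected iterates [9].

The second line studies the last iterate when the projection onto $\mathbf X$ is exact. For standard steps, the dimension-free bounds contain a logarithm [10, 11]. Beretta, Cesari, Colomboni and Paudice [12] removed it in fixed dimension for constant steps, and they report an extension to decreasing steps on bounded sets. These arguments use earlier iterates as comparison points and rely on their feasibility.

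We prove three results.

1. **An exact criterion (Theorem 4.5).** We add one safeguard to the method of [1] and choose its parameters by doubling. The resulting method converges in value for every admissible schedule if and only if (1) has no duality gap. Nothing beyond (i)–(v) is assumed, not even bounded subgradients. The equivalence also holds for the unmodified method if the data are Lipschitz and each constraint has its own error bound.
2. **An extension of the theorem of [1], with the same method and steps (Theorem 4.6).** Compactness is replaced by a weaker condition that allows the optimal set to be unbounded or empty.
3. **Last-iterate rates without a constraint qualification (Corollary 4.7).** For a non-empty bounded optimal set and steps of order $k^{-1/2}$, the error is $O(k^{-1/2})$ precisely when a Lagrange multiplier exists.

We are not aware of earlier results of these kinds for methods with subgradient projections. The main difficulty is that an infeasible comparison point produces an error that can be a large multiple of the progress made by the feasibility step. We handle this by showing that a large increase of a penalized objective would create a long *self-approaching sequence* [13], which cannot exist in $\mathbb R^n$.

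Section 2 collects the tools and Section 3 describes the algorithm. Section 4 contains the convergence analysis. Section 5 shows that two of its conditions cannot be dropped, and Section 6 concludes.

## 2 Preliminary theory

We write $\mathcal P_{\mathbf X}$ for the projection onto $\mathbf X$, $d_{\mathbf X}$ for the distance to it, and $\mathbf X^*$ for the optimal set. We also put

$$
lev_0(h)=\{\mathbf x:h(\mathbf x)\le0\},\qquad r(\mathbf x)=\max_i\,[h_i(\mathbf x)]_+ .
$$

For step-sizes $\lambda_k>0$, let $\Lambda_k=\sum_{j<k}\lambda_j$. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants for $k\ge1$.

The method of [1] is Algorithm 3.1 below with $\beta_k=0$. We call it the *original method*. The result to be improved is the following.

**Theorem 2.1** ([1, Corollary 4.5]). *Consider a run of the original method with $\lambda_k\to0$ and $\Lambda_k\to\infty$. Assume that:*

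- *the subdifferentials of the $f_i$ along the run, and the constraint subgradients used, are bounded;*
- *some $lev_0(h_j)$ is bounded, and $\mathbf X^*$ is non-empty and bounded;*
- *$\{d_{\mathbf X}(\mathbf x^k)\}$ is bounded, and $[f(\mathcal P_{\mathbf X}(\mathbf x^k))-f(\mathbf x^k)]_+\to0$.*

*Then $d_{\mathbf X^*}(\mathbf x^k)\to0$ and $f(\mathbf x^k)\to f^*$.*

Since (1) is feasible, its Lagrangian dual value satisfies [14, Section 30]

$$
f^D:=\sup_{\mu\in\mathbb R^t_+}\inf_{\mathbf x}\Big(f(\mathbf x)+\sum_i\mu_ih_i(\mathbf x)\Big)=\lim_{\epsilon\downarrow0}\ \inf\{f(\mathbf x):r(\mathbf x)\le\epsilon\}. \tag{2}
$$

There is *no duality gap* if $f^D=f^*$. A *Lagrange multiplier* is a vector $\mu\in\mathbb R^t_+$ with $f+\sum_i\mu_ih_i\ge f^*$ on $\mathbb R^n$. Both notions can be read from the error of the quadratic penalty,

$$
\psi(\pi)=\sup_{\mathbf x}\Big\{f^*-f(\mathbf x)-\frac{r(\mathbf x)^2}{\pi}\Big\}\in[0,\infty],\qquad\pi>0. \tag{3}
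$$

Quantities of this type are familiar in penalty methods and hierarchical minimization [15]. The next lemma records the elementary facts that we need.

**Lemma 2.2.**

- **(i)** *$\psi$ is non-decreasing, and $\psi(\theta\pi)\le\theta\psi(\pi)$ for $\theta\ge1$.*
- **(ii)** *If there is no duality gap, then $\psi$ is finite and $\psi(\pi)\to0$ as $\pi\to0$.*
- **(iii)** *If $\mathbf X^*\ne\emptyset$, then $\psi(\pi)=O(\pi)$ as $\pi\to0$ if and only if a Lagrange multiplier exists.*
- **(iv)** *If $\mathbf X^*$ is non-empty and bounded, then every set $\{f\le c,\ r\le c'\}$ is compact and there is no duality gap. Moreover, $r(\mathbf z^k)\to0$ and $\limsup f(\mathbf z^k)\le f^*$ imply $d_{\mathbf X^*}(\mathbf z^k)\to0$.*

*Proof.* For $\mathbf y\in\mathbf X$, $\theta\ge1$ and $\mathbf x'=\mathbf y+(\mathbf x-\mathbf y)/\theta$, convexity gives

$$
r(\mathbf x')\le \frac{r(\mathbf x)}\theta,\qquad f^*-f(\mathbf x')\ge\frac{f^*-f(\mathbf x)}{\theta}-(f(\mathbf y)-f^*). \tag{4}
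$$

The term $f(\mathbf y)-f^*$ can be made arbitrarily small.

**(i)** Monotonicity is clear. By (4), $\theta\psi(\pi)\ge f^*-f(\mathbf x)-r(\mathbf x)^2/(\theta\pi)$ for every $\mathbf x$.

**(ii)** Given $\delta>0$, choose $\epsilon>0$ such that $f\ge f^*-\delta$ on $\{r\le\epsilon\}$. Taking $\theta=\max\{1,r(\mathbf x)/\epsilon\}$ in (4) gives $f^*-f(\mathbf x)\le\delta+\delta r(\mathbf x)/\epsilon$. Hence $\psi(\pi)\le\delta+\pi\delta^2/(4\epsilon^2)$.

**(iii)** A multiplier gives $f^*-f\le\|\mu\|_1r$, so $\psi(\pi)\le\|\mu\|_1^2\pi/4$. Conversely, if $\psi(\pi)\le C\pi$ for small $\pi$, then by (i) this holds for all $\pi$. Optimizing over $\pi$ in (3) gives $f+2\sqrt C\,r\ge f^*$. Thus any $\mathbf x^*\in\mathbf X^*$ minimizes $f+2\sqrt C\max\{0,h_1,\dots,h_t\}$. The subdifferential rules for sums and maxima give $0\in\partial f(\mathbf x^*)+\sum_i\mu_i\partial h_i(\mathbf x^*)$ with $\mu_i\ge0$ and $\mu_ih_i(\mathbf x^*)=0$. This $\mu$ is a multiplier.

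**(iv)** The convex function $\max\{f-f^*,r\}$ has the non-empty bounded sublevel set $\mathbf X^*$, so all its sublevel sets are compact [14, Corollary 8.7.1]. A sequence as in the statement is therefore bounded, and its cluster points are optimal. By (2), this also gives $f^D=f^*$. ∎

A finite sequence $\mathbf y_1,\dots,\mathbf y_N$ is *self-approaching* if

$$
\|\mathbf y_k-\mathbf y_i\|<\|\mathbf y_j-\mathbf y_i\|\qquad\text{whenever } i<j<k .
$$

Conroy et al. [13, Theorem 1] bound the length of self-approaching sequences in $\mathbb R^n$ by $8n$. Our theorems need only some finite bound, so we include a short proof of a cruder one.

**Lemma 2.3.** *The maximal length $N_n$ of a self-approaching sequence in $\mathbb R^n$ is finite.*

*Proof.* Translate so that $\mathbf y_N=0$. Comparing distances to $\mathbf y_1$ shows that $\mathbf y_2,\dots,\mathbf y_{N-1}$ are non-zero. The unit sphere is covered by $7^n$ balls of radius $1/3$. If $N>2\cdot7^n+2$, there are therefore indices $1<i<j<k<N$ such that the angles between $\mathbf y_i,\mathbf y_j,\mathbf y_k$ all have cosine greater than $3/4$.

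The inequality $\|\mathbf y_i\|<\|\mathbf y_j-\mathbf y_i\|$ says that $2\langle\mathbf y_i,\mathbf y_j\rangle<\|\mathbf y_j\|^2$. Hence $\|\mathbf y_j\|>\frac32\|\mathbf y_i\|$, and likewise $\|\mathbf y_k\|>\frac32\|\mathbf y_j\|$. Scale so that $\|\mathbf y_j\|=1$, and put $u=\|\mathbf y_i\|<2/3$. Then

$$
\|\mathbf y_k-\mathbf y_i\|^2-\|\mathbf y_j-\mathbf y_i\|^2\ge(\tfrac32-u)^2-(1+u^2-\tfrac32u)=\tfrac54-\tfrac32u>0,
$$

a contradiction. ∎

## 3 Proposed algorithm

The iteration differs from that of [1] only by a floor $\beta_k\ge0$ in the denominator of the subgradient projection. As in [1], we fix $\sigma\in(0,1]$ and relaxation parameters $\nu_i\in[\sigma,2-\sigma]$.

**Algorithm 3.1** (String-averaging incremental subgradients with a floor).

**Input:** $\mathbf x^0\in\mathbb R^n$.

**Iteration:** Given $\mathbf x^k$, $\lambda_k>0$ and $\beta_k\ge0$, do the following.

*Step 1 (strings).* For each $\ell$, set $\mathbf x^k_{\ell,0}=\mathbf x^k$ and, for $s=1,\dots,m(\ell)$,

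$$
\mathbf x^k_{\ell,s}=\mathbf x^k_{\ell,s-1}-\lambda_k\mathbf g^k_{\ell,s},\qquad \mathbf g^k_{\ell,s}\in\partial f_{i^\ell_s}(\mathbf x^k_{\ell,s-1}).
$$

*Step 2 (average).* Set $\mathbf x^{k+1/2}=\sum_\ell w_\ell\,\mathbf x^k_{\ell,m(\ell)}$.

*Step 3 (feasibility).* Set $\mathbf s^k_0=\mathbf x^{k+1/2}$. For $i=1,\dots,t$, set $\mathbf s_i^k=\mathbf s^k_{i-1}$ if $h_i(\mathbf s^k_{i-1})\le0$, and otherwise

$$
\mathbf s^k_i=\mathbf s^k_{i-1}-\nu_i\frac{h_i(\mathbf s^k_{i-1})}{\max\{\|\mathbf h^k_i\|,\beta_k\}^2}\,\mathbf h^k_i,\qquad\mathbf h_i^k\in\partial h_i(\mathbf s^k_{i-1}). \tag{5}
$$

*Step 4.* Set $\mathbf x^{k+1}=\mathbf s^k_t$.

In (5) we have $\mathbf h^k_i\ne0$ because $\mathbf X\neq\emptyset$. When the floor is active, (5) is a subgradient step on the penalty $[h_i]_+^2$.

A *schedule* is a non-increasing function $p:[0,\infty)\to(0,\infty)$ such that

$$
\lim_{u\to\infty}p(u)=0,\qquad \sup_{u\ge0}\frac{p(u)}{p(2u)}<\infty .
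$$

An example is $p(u)=1/(1+u)$. We use schedules in two settings.

**Setting (S): self-scaling method, arbitrary data.** We apply the usual doubling device for an unknown Lipschitz constant. Let $\beta_{-1}=1$. At iteration $k$, try $\beta_k=\beta_{k-1},2\beta_{k-1},4\beta_{k-1},\dots$, each time with

$$
\lambda_k=p(\Lambda_k)/\beta_k^2 .
$$

In each trial, also compute one subgradient of every $f_i$ and every $h_i$ at $\mathbf x^k$ and at the trial point $\mathbf x^{k+1}$. Accept the first trial in which these subgradients, and those used in Steps 1 and 3, all have norm at most $\beta_k$.

**Setting (O): original method, Lipschitz data.** Here $\beta_k=0$ and $\lambda_k=p(\Lambda_k)$. All $f_i$ and $h_i$ are Lipschitz, and there is $\zeta>0$ with

$$
d_{lev_0(h_i)}(\mathbf x)\le\zeta\,[h_i(\mathbf x)]_+\qquad\text{for all }\mathbf x\text{ and }i. \tag{6}
$$

Inequality (6) places no restriction on how the sets $lev_0(h_i)$ intersect. It holds for distance functions to arbitrary closed convex sets, for affine functions, and for a seminorm minus a non-negative constant. In particular, it covers the total variation and non-negativity constraints used in [1].

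**Lemma 3.2.** *Run the rule in (S) with any positive bounded function $p$. Every iteration accepts after finitely many trials. If $\{\mathbf x^k\}$ is bounded, then so is $\{\beta_k\}$.*

*Proof.* Let $U$ be a bounded set containing $\mathbf x^k$. Let $L\ge1$ bound $r$, and all subgradients of the $f_i$ and $h_i$, at points within distance $1$ of $U$. A move in Step 1 or Step 3 from such a point has length at most $L'/\beta_k^2$, where $L'=\max\{L\sup p,\,2L^2\}$.

Put $\bar\beta=\max\{L,\sqrt{(m+t)L'}\}$. A trial with $\beta_k\ge\bar\beta$ stays within distance $1$ of $\mathbf x^k$, so it is accepted. Therefore $\beta_k\le\max\{\beta_{k-1},2\bar\beta\}$, which proves both claims. ∎

## 4 Convergence analysis

We treat all parameter choices together by attaching a scale $M_k\ge\max\{1,\beta_k\}$ to iteration $k$. Write

$$
\pi_k=\lambda_kM_k^2,\qquad r_k=r(\mathbf x^k),\qquad\alpha=2/P .
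$$

**Condition 1** (Upper scale). *The subgradients used in iteration $k$ have norm at most $M_k$. Every $f_i$ and $h_i$ also has a subgradient of norm at most $M_k$ at $\mathbf x^k$ and at $\mathbf x^{k+1}$.*

**Condition 2** (Lower scale). *There is $\eta>0$ such that $\max\{\|\mathbf h_i^k\|,\beta_k\}\ge\eta M_k$ whenever (5) is executed.*

**Condition 3** (Diminishing steps). *$\pi_k\to0$ and $\Lambda_k\to\infty$.*

**Condition 4** (No abrupt decrease). *There is $\kappa\ge1$ such that $\pi_j\le\kappa\pi_k$ whenever $j\le k$ and $\Lambda_k\le2\Lambda_j$.*

The scales $M_k$ may be unbounded. We say that a run has *bounded subgradients* if one constant $M\ge1$ bounds all the subgradients named in Condition 1.

The first lemma describes a single iteration. The comparison point may be infeasible.

**Lemma 4.1.** *Assume Conditions 1 and 2, and put*

$$
a=\frac{\sigma}{36t\alpha},\qquad b=\frac{8t}{\sigma\eta^2\alpha},\qquad c=\frac{2m^2}{\alpha},\qquad\gamma=Pm^2\Big(1+\frac2\eta\Big)^t .
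$$

*Then the following hold for all $k$ and all $\mathbf y\in\mathbb R^n$.*

**(i)** *$\|\mathbf x^{k+1/2}-\mathbf x^k\|\le mM_k\lambda_k$, and*

$$
\|\mathbf x^{k+1/2}-\mathbf y\|^2\le\|\mathbf x^k-\mathbf y\|^2-\alpha\lambda_k(f(\mathbf x^k)-f(\mathbf y))+m^2\lambda_k\pi_k. \tag{7}
$$

**(ii)** *Step 3 does not increase the distance to any point of $\mathbf X$, and*

$$
\|\mathbf x^{k+1}-\mathbf y\|^2\le\|\mathbf x^{k+1/2}-\mathbf y\|^2-\alpha\lambda_k\frac{ar_k^2-b\,r(\mathbf y)^2}{\pi_k}+m^2\lambda_k\pi_k. \tag{8}
$$

*Consequently,*

$$
\|\mathbf x^{k+1}-\mathbf y\|^2\le\|\mathbf x^k-\mathbf y\|^2-\alpha\lambda_k\Big[f(\mathbf x^k)-f(\mathbf y)+\frac{ar_k^2-b\,r(\mathbf y)^2}{\pi_k}-c\pi_k\Big]. \tag{9}
$$

**(iii)** *Both $r_{k+1}$ and $f(\mathbf x^{k+1})-f(\mathbf x^k)$ are at most $\gamma(r_k+\pi_k)$.*

*Condition 2 is not needed for (i). Nor is it needed for (ii) when $\mathbf y\in\mathbf X$, in which case the term containing $b$ is absent.*

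*Proof.* We omit the index $k$ from $\lambda$, $\pi$, $M$ and the intermediate quantities.

**(i)** We have $\|\mathbf x_{\ell,s}-\mathbf x^k\|\le s\lambda M$, which gives the first claim. For $i=i_s^\ell$, it also gives $f_i(\mathbf x_{\ell,s-1})\ge f_i(\mathbf x^k)-(s-1)\lambda M^2$. Expanding the square and using the subgradient inequality, as in [2], we obtain

$$
\|\mathbf x_{\ell,s}-\mathbf y\|^2\le\|\mathbf x_{\ell,s-1}-\mathbf y\|^2-2\lambda(f_i(\mathbf x^k)-f_i(\mathbf y))+(2s-1)\lambda^2M^2 .
$$

Sum over $s$ and average over $\ell$ with the weights $w_\ell$. Convexity of the squared norm then gives (7).

**(ii)** If (5) is executed for constraint $i$, let $D_i=\max\{\|\mathbf h_i\|,\beta_k\}\le M$ and $\rho_i=h_i(\mathbf s_{i-1})/D_i$. Otherwise let $\rho_i=0$. In both cases $\|\mathbf s_i-\mathbf s_{i-1}\|\le2\rho_i$.

For an executed step, $\langle\mathbf h_i,\mathbf s_{i-1}-\mathbf y\rangle\ge h_i(\mathbf s_{i-1})-r(\mathbf y)$. Since $\nu_i(2-\nu_i)\ge\sigma$,

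$$
\|\mathbf s_i-\mathbf y\|^2-\|\mathbf s_{i-1}-\mathbf y\|^2\le-\sigma\rho_i^2+\frac{4\rho_i\,r(\mathbf y)}{D_i}\le-\frac\sigma2\rho_i^2+\frac{8\,r(\mathbf y)^2}{\sigma D_i^2}. \tag{10}
$$

For $\mathbf y\in\mathbf X$ this proves the first claim.

Let $Q=\sum_i\rho_i$. Then $\|\mathbf s_{i-1}-\mathbf x^k\|\le mM\lambda+2Q$, so

$$
h_i(\mathbf x^k)\le h_i(\mathbf s_{i-1})+M\|\mathbf s_{i-1}-\mathbf x^k\|\le3MQ+m\pi .
$$

It follows that

$$
\sum_i\rho_i^2\ge \frac{Q^2}t\ge\frac{r_k^2-2m^2\pi^2}{18tM^2}.
$$

Sum (10) over the executed steps, and use $D_i\ge\eta M$ and $M^{-2}=\lambda/\pi$. This gives (8). Adding (7) gives (9).

**(iii)** Put $u_i=r_k+M\|\mathbf s_i-\mathbf x^k\|$, so that $u_0\le r_k+m\pi$. For an executed step, the subgradient inequality at $\mathbf s_{i-1}$ gives $h_i(\mathbf s_{i-1})\le u_{i-1}$. Hence $M\|\mathbf s_i-\mathbf s_{i-1}\|\le2u_{i-1}/\eta$, and $u_t\le(1+2/\eta)^tu_0$. The subgradients at $\mathbf x^{k+1}$ give $r_{k+1}\le u_t$ and $f(\mathbf x^{k+1})-f(\mathbf x^k)\le Pm\,u_t$. ∎

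The second lemma shows that the original method cannot climb far while it stays near $\mathbf X$. Its proof adapts the argument of [12], based on last visits and obtuse angles, to variable steps and infeasible iterates.

**Lemma 4.2.** *Consider a run of the original method with subgradients bounded by $M$, and put $G=mM$ and $L=PmM$. If $d_{\mathbf X}(\mathbf x^k)\le\delta$ and $G\lambda_k\le\delta$ for $j\le k<K$, then*

$$
f(\mathbf x^K)\le f(\mathbf x^j)+12(n+2)L\delta .
$$

*Proof.* Put $u_k=(f(\mathbf x^k)-f(\mathbf x^j))/(L\delta)$. The function $f$ is $L$-Lipschitz on the set of iterates. For $j\le k<K$, Lemma 4.1 gives $\|\mathbf x^{k+1}-\mathcal P_{\mathbf X}(\mathbf x^k)\|\le2\delta$. Hence $\|\mathbf x^{k+1}-\mathbf x^k\|\le3\delta$ and $u_{k+1}\le u_k+3$.

The difference $\|\mathbf x^{k+1/2}-\mathbf y\|^2-\|\mathbf x^k-\mathbf y\|^2$ is affine in $\mathbf y$, with slope at most $2G\lambda_k$. For $j\le q<K$, apply (7) at $\mathbf x^q$ and then move the comparison point to $\mathbf y^q=\mathcal P_{\mathbf X}(\mathbf x^q)$. Since $\alpha L=2G$ and Step 3 does not increase the distance to $\mathbf y^q$,

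$$
\|\mathbf x^{k+1}-\mathbf y^q\|^2-\|\mathbf x^k-\mathbf y^q\|^2\le-2G\delta\lambda_k\,(u_k-u_q-\tfrac32). \tag{11}
$$

Suppose that $u_K>12(n+2)$. For $i=0,\dots,n+1$, let $k_i$ be the last index in $[j,K]$ with $u_{k_i}\le12i$. Then $k_i<K$, and $u_k>12i-3$ for $k_i\le k\le K$. The vectors $\mathbf z_i=\mathbf x^{k_i}-\mathbf x^K$ satisfy $\|\mathbf z_i\|\ge\delta(u_K-u_{k_i})>12\delta$.

For $i'\le i$, sum (11) over $k_i\le k<K$ with $q=k_{i'}$. The left side becomes $2\langle\mathbf y^q-\mathbf x^K,\mathbf z_i\rangle-\|\mathbf z_i\|^2$. Replacing $\mathbf y^q$ by $\mathbf x^q$ changes it by at most $2\delta\|\mathbf z_i\|\le\|\mathbf z_i\|^2/6$. With $W_i=2G\delta(\Lambda_K-\Lambda_{k_i})>0$, we get

$$
2\langle\mathbf z_{i'},\mathbf z_i\rangle-\tfrac76\|\mathbf z_i\|^2\le W_i\big(\tfrac92-12(i-i')\big).
$$

The case $i'=i$ gives $\|\mathbf z_i\|^2\le5.4\,W_i$. For $i'<i$ we then obtain $2\langle\mathbf z_{i'},\mathbf z_i\rangle\le(6.3-7.5)W_i<0$. But $\mathbb R^n$ contains at most $n+1$ vectors with pairwise negative inner products, a contradiction. ∎

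Absence of a duality gap does not force a point with small residual to be near $\mathbf X$, so Lemma 4.2 cannot give the main result. The next proposition, which is the central estimate, does not involve $d_{\mathbf X}$.

**Proposition 4.3.** *Assume Conditions 1 and 2 and no duality gap. Let $j\le K$, and suppose that $\pi_q\le\kappa\pi_k$ for $j\le q\le k\le K$. Put $\bar\pi=\max_{j\le k\le K}\pi_k$. Then, for every $\mathbf y\in\mathbf X$,*

$$
|f(\mathbf x^K)-f^*|+\frac{r_K^2}{\pi_K}\le C\Big(\bar\pi+\psi(\bar\pi)+f(\mathbf y)-f^*+\frac{\|\mathbf x^j-\mathbf y\|^2}{\Lambda_{K+1}-\Lambda_j}\Big), \tag{12}
$$

*where $C$ depends only on $n,m,t,P,\sigma,\eta,\kappa$.*

*Proof.* Put $\Delta=\bar\pi+\psi(2\bar\pi/a)$ and, for $j\le k\le K$,

$$
E_k=f(\mathbf x^k)-f^*+\frac{ar_k^2}{\pi_k}+\Delta .
$$

By (3) and the monotonicity of $\psi$,

$$
E_k\ge\frac{ar_k^2}{2\pi_k}+\bar\pi>0. \tag{13}
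$$

*Step 1: growth in one iteration.* Let $j\le k<K$. Lemma 4.1(iii) and $\pi_k\le\kappa\pi_{k+1}$ give

$$
E_{k+1}\le E_k+\gamma(r_k+\pi_k)+a\kappa\gamma^2\frac{(r_k+\pi_k)^2}{\pi_k}.
$$

By (13), $r_k+\pi_k\le(r_k+\pi_k)^2/\pi_k\le(2+4/a)E_k$. Therefore

$$
E_{k+1}\le BE_k,\qquad B=1+(\gamma+a\kappa\gamma^2)(2+4/a).
$$

*Step 2: comparison with an earlier iterate.* Let $j\le q\le k<K$ and take $\mathbf y=\mathbf x^q$ in (9). We have

$$
f(\mathbf x^k)-f(\mathbf x^q)+\frac{ar_k^2}{\pi_k}\ge E_k-E_q,\qquad \frac{br_q^2}{\pi_k}\le\frac{2b\kappa}{a}E_q,\qquad c\pi_k\le cE_q .
$$

So the bracket in (9) is at least $E_k-AE_q$, where $A=1+c+2b\kappa/a$. Thus

$$
E_k>AE_q\quad\Longrightarrow\quad\|\mathbf x^{k+1}-\mathbf x^q\|<\|\mathbf x^k-\mathbf x^q\|. \tag{14}
$$

*Step 3: a self-approaching subsequence.* Let $k_1$ minimize $E_k$ over $[j,K]$. Given $k_i$, stop if $E_K\le AE_{k_i}$. Otherwise, define $k_{i+1}$ so that $k_{i+1}-1$ is the last index $k\in[k_i,K]$ with $E_k\le AE_{k_i}$. Then $k_i<k_{i+1}\le K$, and Step 1 gives $E_{k_{i+1}}\le ABE_{k_i}$.

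By (14), the distance $\|\mathbf x^k-\mathbf x^{k_i}\|$ decreases strictly as $k$ runs from $k_{i+1}$ to $K$. Hence $\mathbf x^{k_1},\mathbf x^{k_2},\dots$ is self-approaching. By Lemma 2.3 the construction produces at most $N_n$ indices, and so

$$
E_K\le(AB)^{N_n}\min_{j\le k\le K}E_k .
$$

*Step 4: the smallest value.* Summing (9) over $j\le k\le K$ with $\mathbf y\in\mathbf X$ gives

$$
\min_{j\le k\le K}E_k\le\Delta+c\bar\pi+f(\mathbf y)-f^*+\frac{\|\mathbf x^j-\mathbf y\|^2}{\alpha(\Lambda_{K+1}-\Lambda_j)} .
$$

Finally, (13) gives $r_K^2/\pi_K\le2E_K/a$ and $|f(\mathbf x^K)-f^*|\le3E_K+\Delta$. Lemma 2.2(i) gives $\Delta\le\bar\pi+\max\{1,2/a\}\psi(\bar\pi)$. Together these prove (12). ∎

**Proposition 4.4.** *If Conditions 1–4 hold and there is no duality gap, then $f(\mathbf x^k)\to f^*$ and $r_k=o(\sqrt{\pi_k})$.*

*Proof.* Fix $\mathbf y\in\mathbf X$. By (9) and (3),

$$
\|\mathbf x^{k+1}-\mathbf y\|^2\le\|\mathbf x^k-\mathbf y\|^2+\alpha\lambda_k\big[f(\mathbf y)-f^*+\psi(\pi_k/a)+c\pi_k\big]. \tag{15}
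$$

Summing, and using Condition 3 and Lemma 2.2(ii), we get

$$
\limsup_{j\to\infty}\frac{\|\mathbf x^j-\mathbf y\|^2}{\Lambda_j}\le\alpha(f(\mathbf y)-f^*).
$$

Given $K$, let $j$ be the first index with $\Lambda_j\ge\Lambda_K/2$. By Condition 4, Proposition 4.3 applies on $[j,K]$. As $K\to\infty$, we have $j\to\infty$ and $\bar\pi\to0$. Since $\lambda_k\le\pi_k\to0$, we also have $\Lambda_j/(\Lambda_{K+1}-\Lambda_j)\to1$.

The upper limit of the left side of (12) is therefore at most $C(1+\alpha)(f(\mathbf y)-f^*)$. The constant $C$ does not depend on $\mathbf y$, so we may let $f(\mathbf y)\to f^*$. ∎

We can now prove the main result.

**Theorem 4.5.** *Consider Setting (S) or Setting (O), with any initial point and any rule for selecting subgradients. The following are equivalent:*

- **(a)** *Problem (1) has no duality gap.*
- **(b)** *For every schedule, $f(\mathbf x^k)\to f^*$.*
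- **(c)** *For every schedule, $f(\mathbf x^k)\to f^*$ and $r(\mathbf x^k)\to0$.*

*If $\mathbf X^*$ is non-empty and bounded, these statements hold and $d_{\mathbf X^*}(\mathbf x^k)\to0$.*

*Proof.* In (S), Conditions 1 and 2 hold with $M_k=\beta_k$ and $\eta=1$, and then $\pi_k=p(\Lambda_k)$.

In (O), let $M_k=M\ge1$ be a common Lipschitz constant, so that $\pi_k=M^2p(\Lambda_k)$. If $h_i(\mathbf x)>0$ and $\mathbf h\in\partial h_i(\mathbf x)$, then by (6)

$$
h_i(\mathbf x)\le\|\mathbf h\|\,d_{lev_0(h_i)}(\mathbf x)\le\zeta\|\mathbf h\|\,h_i(\mathbf x).
$$

So Condition 2 holds with $\eta=1/(\zeta M)$. In both settings, the constants $a,b,c$ do not depend on $p$.

**(a) ⇒ (c).** Condition 4 follows from the definition of a schedule. Condition 3 follows once we know that $\Lambda_k\to\infty$. Suppose that $\{\Lambda_k\}$ is bounded. Inequality (15) uses only Conditions 1 and 2, and $\psi$ is finite, so $\{\mathbf x^k\}$ is bounded. By Lemma 3.2, $\{\beta_k\}$ is bounded in (S). In either setting $\lambda_k$ is then bounded away from zero, a contradiction. Hence Proposition 4.4 applies.

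**(c) ⇒ (b)** is trivial.

**(b) ⇒ (a).** Suppose that $f^D<f^*-4\epsilon$ for some $\epsilon>0$. We claim that if, from some iteration on, $p$ is frozen at a value for which $\pi_k=\pi\le\epsilon/c$, then

$$
f(\mathbf x^k)\le f^*-\epsilon\quad\text{for infinitely many }k. \tag{16}
$$

By (2), there is $\mathbf y$ with $f(\mathbf y)\le f^*-4\epsilon$ and $b\,r(\mathbf y)^2\le\epsilon\pi$. If (16) fails, the bracket in (9) is eventually at least $\epsilon$. Then $\{\mathbf x^k\}$ is bounded and $\sum\lambda_k<\infty$. But on a bounded run with frozen $p$ the steps are bounded away from zero, by Lemma 3.2 in (S) and trivially in (O). This proves the claim.

Now take $p=2^{-i}p_0$ on $[u_i,u_{i+1})$, where $u_0=0$ and $p_0$ is so small that $\pi_0\le\epsilon/c$. Any choice with $u_{i+1}\ge2u_i+1$ gives a schedule, because then $p(u)\le2p(2u)$.

We choose the $u_i$ inductively. Having reached an iterate with $\Lambda_k=u_i$, continue with the frozen value $2^{-i}p_0$.

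- If $\Lambda_k\to\infty$, use the claim to pick $k$ with $f(\mathbf x^k)\le f^*-\epsilon$ and $\Lambda_k\ge2u_i+1$. Set $u_{i+1}=\Lambda_k$.
- If $\Lambda_k$ stays bounded, choose $u_{i+1}\ge 2u_i+1$ beyond its supremum and complete the schedule arbitrarily.

The run with the resulting schedule satisfies (16), so (b) fails.

The last assertion follows from Lemma 2.2(iv). ∎

**Remark** (Prescribed step-sizes). Suppose that there is no duality gap. Proposition 4.4 also covers steps that do not come from a schedule.

For data as in (O), the original method converges whenever $\lambda_k\asymp k^{-s}$ with $0<s<1$. Indeed, $\Lambda_k\asymp k^{1-s}$, which gives Condition 4. This includes the non-monotone rule used in the experiments of [1].

For an arbitrary sequence with $\lambda_k\to0$ and $\Lambda_k\to\infty$, choose the floor by

$$
\hat\lambda_k=\frac{\max_{j\le k}\lambda_j(1+\Lambda_j)}{1+\Lambda_k},\qquad\beta_k=\sqrt{\hat\lambda_k/\lambda_k}\ge1 .
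$$

Then $\hat\lambda_k\to0$, and $\hat\lambda_k(1+\Lambda_k)$ is non-decreasing. If the run has subgradients bounded by $M$, Conditions 1–4 hold with $M_k=M\beta_k$, $\eta=1/M$ and $\kappa=2$. So the method converges without (6).

The next theorem keeps both the method and the step-size condition of Theorem 2.1.

**Theorem 4.6.** *Consider a run of the original method with bounded subgradients, $\lambda_k\to0$ and $\Lambda_k\to\infty$. Suppose that there is $\bar f>f^*$ such that, for every sequence $\{\mathbf z^k\}$,*

$$
f(\mathbf z^k)\le\bar f\ \text{ and }\ r(\mathbf z^k)\to0\quad\Longrightarrow\quad d_{\mathbf X}(\mathbf z^k)\to0. \tag{17}
$$

*Then $f(\mathbf x^k)\to f^*$ and $d_{\mathbf X}(\mathbf x^k)\to0$. If $\mathbf X^*$ is non-empty and bounded, then (17) holds automatically and $d_{\mathbf X^*}(\mathbf x^k)\to0$.*

*Proof.* Take $M_k=M$, and let $G$ and $L$ be as in Lemma 4.2.

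*Step 1: a lower bound.* Separate the open convex set $\{(\mathbf x,u):u>f(\mathbf x)\}$ from $\mathbf X\times\{f^*\}$. The hyperplane is not vertical, because $f$ is finite everywhere. So there is $\mathbf g$ with $f(\mathbf x)\ge f^*+\langle\mathbf g,\mathbf y-\mathbf x\rangle$ for all $\mathbf x\in\mathbb R^n$ and $\mathbf y\in\mathbf X$. Hence

$$
f(\mathbf x)\ge f^*-\|\mathbf g\|\,d_{\mathbf X}(\mathbf x). \tag{18}
$$

By (2), (17) and (18), there is no duality gap.

*Step 2: a good subsequence.* For each $\mathbf y\in\mathbf X$, the bracket in (9) has lower limit at most zero, since $\Lambda_k\to\infty$. Thus $\limsup\,(f(\mathbf x^k)+ar_k^2/\pi_k)\le f^*$ along some subsequence. On the other hand,

$$
f(\mathbf x^k)+\frac{ar_k^2}{2\pi_k}\ge f^*-\psi(2\pi_k/a)=f^*-o(1).
$$

Along the subsequence we therefore have $r_k\to0$ and $\limsup f(\mathbf x^k)\le f^*$. By (17), also $d_{\mathbf X}(\mathbf x^k)\to0$ along it.

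*Step 3: staying near $\mathbf X$.* Fix $\delta>0$. We show that for all large $k$, the inequalities $f(\mathbf x^k)\le\bar f$ and $d_{\mathbf X}(\mathbf x^k)\le\delta$ imply $d_{\mathbf X}(\mathbf x^{k+1})\le\delta$.

If $d_{\mathbf X}(\mathbf x^k)\le\delta/2$, this follows from $d_{\mathbf X}(\mathbf x^{k+1})\le d_{\mathbf X}(\mathbf x^k)+G\lambda_k$. Otherwise, (17) gives $r_k\ge\epsilon$ for some $\epsilon>0$ independent of $k$. Then (8) with $\mathbf y=\mathcal P_{\mathbf X}(\mathbf x^k)$ gives

$$
d_{\mathbf X}(\mathbf x^{k+1})^2\le(\delta+G\lambda_k)^2-\alpha a\epsilon^2/M^2+G^2\lambda_k^2,
$$

which is at most $\delta^2$ for large $k$.

*Step 4: induction.* Put $\Gamma=1+12(n+2)L$, and take any $\delta>0$ with $f^*+\Gamma\delta\le\bar f$. By Step 2 there is $j$ with $f(\mathbf x^j)\le f^*+\delta$ and $d_{\mathbf X}(\mathbf x^j)\le\delta$. We choose it so large that, for all $k\ge j$, Step 3 applies and $G\lambda_k\le\delta$.

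Suppose that

$$
d_{\mathbf X}(\mathbf x^k)\le\delta\quad\text{and}\quad f(\mathbf x^k)\le f^*+\Gamma\delta
$$

for $j\le k<K$. Step 3 gives the first inequality at $K$, and Lemma 4.2 gives the second. So both hold for all $k\ge j$. Since $\delta$ is arbitrarily small, $d_{\mathbf X}(\mathbf x^k)\to0$, and (18) then gives $f(\mathbf x^k)\to f^*$.

The last assertion follows from Lemma 2.2(iv). ∎

Theorem 4.6 contains Theorem 2.1. The hypotheses of the latter make $\{\mathbf x^k\}$ bounded, so the run has bounded subgradients in our sense. Condition (17) also holds, whatever $\mathbf X^*$ may be, when $t=1$ and $h_1=d_{\mathbf X}$, and when all $h_i$ are affine (by Hoffman's error bound [16]).

We finish with rates. Estimate (20) below shows that the term $\psi$ in (19) cannot be avoided on any problem where it dominates the other two terms.

**Corollary 4.7.** *Let $\mathbf X^*$ be non-empty and bounded. Assume Conditions 1 and 2 with $\{M_k\}$ bounded, and let $\lambda_k\asymp k^{-s}$ with $0<s<1$. Then*

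$$
|f(\mathbf x^K)-f^*|+K^sr_K^2=O\big(\psi(K^{-s})+K^{-s}+K^{s-1}\big), \tag{19}
$$

$$
\psi(K^{-s})=O\Big(\max_{K/2\le k\le K}|f(\mathbf x^k)-f^*|+K^{-s}+K^{s-1}\Big). \tag{20}
$$

*For $s=1/2$, we have $|f(\mathbf x^k)-f^*|=O(k^{-1/2})$ if and only if a Lagrange multiplier exists. In that case also $r(\mathbf x^k)=O(k^{-1/2})$.*

*In both (S) and (O), the assumptions on the run hold with $s=1/2$ for the schedule $p(u)=1/(1+u)$.*

*Proof.* Conditions 3 and 4 hold, so $\{\mathbf x^k\}$ is bounded by Proposition 4.4 and Lemma 2.2(iv). Applying (12) with $j=\lceil K/2\rceil$ and $\mathbf y\in\mathbf X^*$, and using Lemma 2.2(i), gives (19).

For (20), let $\underline\pi=\min_{j\le k\le K}\pi_k\asymp K^{-s}$, and take $K$ so large that $\underline\pi\le b$. If $f(\mathbf x)+b\,r(\mathbf x)^2/\underline\pi\le f^*$, then $f(\mathbf x)+r(\mathbf x)^2\le f^*$, and (3) gives $r(\mathbf x)^2\le2\psi(2)$. By Lemma 2.2(iv), the function $f+br^2/\underline\pi$ therefore has a minimizer $\mathbf y$ in a compact set independent of $K$. Its minimum is $f^*-\psi(\underline\pi/b)$. Summing (9) over $[j,K]$ with this $\mathbf y$ gives

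$$
\min_{j\le k\le K}f(\mathbf x^k)\le f^*-\psi(\underline\pi/b)+O(K^{-s}+K^{s-1}).
$$

With Lemma 2.2(i), this proves (20). The statements for $s=1/2$ follow from (19), (20), the monotonicity of $\psi$ and Lemma 2.2(iii).

Finally, let $p(u)=1/(1+u)$. The run is bounded by Theorem 4.5, so $\{M_k\}$ is bounded, using Lemma 3.2 in (S). Then

$$
(1+\Lambda_{k+1})^2-(1+\Lambda_k)^2=2\lambda_k(1+\Lambda_k)+\lambda_k^2
$$

lies between two positive constants. Hence $\Lambda_k\asymp\sqrt k$ and $\lambda_k\asymp k^{-1/2}$. ∎

## 5 Counterexamples

One might hope that, without a duality gap, the original method converges for all Lipschitz data and all diminishing steps. The following example shows that it does not. So (17) cannot be replaced by absence of a gap in Theorem 4.6, and neither Condition 2 nor Condition 4 can be dropped from Proposition 4.4.

On $\mathbb R^4$, with coordinates $(u,v,w,z)$, let $\phi(u,v)=\sqrt{u^2+v^2}-u$ and

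$$
f=|v-w|+g(u+w),\qquad h_1=\phi(u,v)+[-z]_+,\qquad h_2=z,
$$

where $g(\xi)=\xi^{-1/2}$ for $\xi\ge1$ and $g(\xi)=(3-\xi)/2$ for $\xi\le1$. These functions are convex and Lipschitz, and $\mathbf X=\{u\ge0,\ v=z=0\}$. We have $f>0=f^*$ everywhere, so $\mu=0$ is a multiplier and there is no duality gap.

We run the original method from $(1,0,0,0)$, with $m=P=1$, $\nu_1=\nu_2=1$ and constant $M_k$.

**Proposition 5.1.** *There are runs with non-increasing steps and $\limsup f(\mathbf x^k)\ge1$ that satisfy* **(i)** *Conditions 1, 2 and 3, or* **(ii)** *Conditions 1, 3 and 4.*

*Proof.* At a point with $u\ge1$ and $z=0$, both $(\nabla\phi,0,-1)$ and $(\nabla\phi,0,0)$ are subgradients of $h_1$. With these choices, Step 3 leaves $w$ unchanged, ends with $z=0$, and maps $(u,v)$ to

$$
(u,v)-\frac{\phi\,\nabla\phi}{1+\|\nabla\phi\|^2}\quad\text{(short move)},\qquad\Big(u+\frac\phi2,\ \frac v2\Big)\quad\text{(long move)},
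$$

respectively. No step decreases $u$, so all iterates have $u\ge1$ and $z=0$.

We first show that, with a constant step $\lambda$ and short moves, $(v,w)$ is unbounded. Suppose not. Step 1 increases both $u$ and $v+w$ by $\lambda|g'(u+w)|$. This amount is bounded away from zero while $u$ is bounded, so $u\to\infty$. The amount is then asymptotic to $\frac\lambda2u^{-3/2}$. A short move changes $(u,v)$ by at most

$$
\phi\|\nabla\phi\|\le\frac{|v|^3}{2u^2}=O(u^{-2}).
$$

The increments of $v+w$ and of $u$ thus have ratio tending to one. Hence $v+w\to\infty$, a contradiction.

We build the runs in phases. Each phase uses a constant $\lambda\le1$ and short moves until $|v|+|w|\ge30$ and $\Lambda$ has grown from its value $\Lambda'$ at the start of the phase to at least $2\Lambda'+1$. If $f\ge1$ at that point, we halve $\lambda$ and start a new phase. Otherwise $|v-w|<1$, so $|v|,|w|>14$, and we proceed as follows.

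**(i)** Consider continuing with step-size zero and short moves. By (10), the iterates would be bounded and $\phi$ would tend to zero. So $v$ would tend to zero while $w$ stayed fixed, and $|v-w|>2$ would hold after finitely many iterations.

The short move is continuous, and Step 1 moves the point by $O(\lambda)$. Hence a sufficiently small step $\lambda'\in(0,\lambda/2]$ gives $|v-w|>1$ after the same number of iterations. We perform these iterations and start the next phase with $\lambda'$. All constraint subgradients used have norm at least $1$, so Condition 2 holds.

**(ii)** We perform one more iteration, this time with a long move. After Step 1 we have $|v|>13$ and $|v-w|<3.5$, so the new iterate has $f\ge|v/2-w|>3$. We then halve $\lambda$ and start a new phase. The steps have the form $p(\Lambda_k)$ for a schedule of the type built in the proof of Theorem 4.5, so Condition 4 holds.

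In both cases Conditions 1 and 3 hold, and every phase produces an iterate with $f\ge1$. ∎

## 6 Final comments

For the string-averaging incremental subgradient method in Settings (S) and (O), convergence for all schedules is equivalent to equality of the primal and dual values. When the optimal set is non-empty and compact, the last-iterate rate $k^{-1/2}$ is equivalent to attainment of the dual value.

The results concern objective values and residuals, and we do not claim that the iterates converge to a single point. The constant in (12) is exponential in $n$ even with the bound of [13], so it has no numerical value at tomographic problem sizes. We do not know its true dependence on the dimension. The self-scaling rule requires an additional pass through the data in each trial, and its practical performance has not been tested.

## References

[1] R. M. de Oliveira, E. S. Helou and E. F. Costa. String-averaging incremental subgradients for constrained convex optimization with applications to reconstruction of tomographic images. arXiv:1610.05823, 2016.

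[2] A. Nedić and D. P. Bertsekas. Incremental subgradient methods for nondifferentiable optimization. *SIAM J. Optim.* 12 (2001), 109–138.

[3] Y. Censor, T. Elfving and G. T. Herman. Averaging strings of sequential iterations for convex feasibility problems. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001.

[4] E. S. Helou Neto and Á. R. De Pierro. Incremental subgradients for constrained convex optimization: a unified framework and new methods. *SIAM J. Optim.* 20 (2009), 1547–1572.

[5] Y. Censor and A. J. Zaslavski. String-averaging projected subgradient methods for constrained minimization. arXiv:1308.6378, 2013.

[6] A. Nedić. Random algorithms for convex minimization problems. *Math. Program.* 129 (2011), 225–253.

[7] M. Wang and D. P. Bertsekas. Incremental constraint projection-proximal methods for nonsmooth convex optimization. LIDS Report 2907, MIT.

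[8] A. Nedić and I. Necoara. Random minibatch subgradient algorithms for convex problems with functional constraints. arXiv:1903.02117, 2019.

[9] Yu. Nesterov. Primal subgradient methods with predefined stepsizes. arXiv:2311.13838, 2023.

[10] J. Lin, L. Rosasco, S. Villa and D.-X. Zhou. Modified Fejér sequences and applications. arXiv:1510.04641, 2015.

[11] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[12] G. Beretta, T. Cesari, R. Colomboni and A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.

[13] J. Conroy, M. Daneshvaramoli, C. Musco, C. Musco and J. Spalding-Jamieson. Balanced Voronoi partitions, self-approaching sequences, and applications to efficiently navigable graphs. arXiv:2611.32667, 2026.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

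[15] A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM J. Optim.* 15 (2005), 555–572.

[16] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
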